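\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{times}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{The price of unbiasedness for nonlinear parameters of finite populations with bounded outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic minimax risk of design-unbiased estimation for several classes of nonlinear functions of the mean $\bar y$ of $N$ vector outcomes, each confined to a known compact subset of the unit ball. We optimize over all estimators and all nonsequential designs with expected sample size at most $n$. For twice continuously differentiable functions, we find the risk up to $o(1/n)$ as $n\to\infty$, and show that allowing bias does not lower it at this order. For the larger of two such functions, the risk is $(c+o(1))\log(N/n)\log\log(N/n)/n$ as $n$ and $N/n$ tend to infinity, and we identify $c\ge0$ in terms of the functions and the known sets. For $|\bar y|$ with outcomes in $[-1,1]$ we obtain $c=2$, whereas biased estimators have risk $O(1/n)$. For Lipschitz functions, the worst case has exact order $\log^2(N/n)/n$ when $N/n$ is large. For an arbitrary bounded parameter, we bound the unbiased risk above and below in terms of unrestricted minimax risks.
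\end{abstract}

\section{Introduction}

Let $y=(y_1,\dots,y_N)$ be a finite population in which each outcome lies in a known bounded set. We wish to estimate a parameter $\theta(y)$ without bias from a random sample whose expected size is at most $n$. We ask how small the worst-case squared error can be when both the design and the estimator may be chosen.

For the population total, the answer is known. \citet{GodambeJoshi1965} bounded the average risk of unbiased estimators under independent priors, and \citet{Gabler1990} found a minimax strategy among unbiased linear ones. \citet{AronowLopatto2026} removed the linearity restriction and obtained the exact minimax risk for arbitrary interval bounds. Minimax results have since been given for average effects in randomized experiments \citep{Sudijono2026,Kandiros2026,KarwaAiroldi2026}. These parameters are all linear in the outcomes.

Many quantities reported from surveys are not linear. Examples include ratios, correlations, the margin between two candidates, the larger of two domain means, and the amount by which a total exceeds a threshold. The usual estimators of these quantities are biased. A design that never takes more than $n$ units generally leaves no alternative, since the expectation of any estimator is then a sum of functions of at most $n$ outcomes each. The formulation of Aronow and Lopatto constrains only the expected sample size. Under that constraint every bounded parameter has an unbiased estimator, because a census may be taken with small probability, and the question becomes what unbiasedness costs.

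Two literatures bear on this question. The first proves impossibility for infinite populations. There is no unbiased estimator of the larger of two normal means \citep{BlumenthalCohen1968}, related obstructions hold for other nondifferentiable parameters \citep{HiranoPorter2012}, and driving the bias to zero in such problems makes the variance diverge \citep{DossSethuraman1989,LiuBrown1993}. The second constructs unbiased Monte Carlo estimators by randomizing the sample size \citep{McLeish2011,RheeGlynn2015}. It covers smooth functions of a mean \citep{BlanchetGlynn2015,BlanchetGlynnPei2019}, and \citet{Vihola2018} showed that such debiasing can be asymptotically free. To our knowledge, neither literature identifies the minimax unbiased risk for a nonsmooth parameter of a finite population.

In this paper we prove three results, stated in terms of $L=\log(N/n)$. Theorem~\ref{thm:smooth} gives the first-order minimax risk for twice continuously differentiable functions of several means, with unit-specific bounds and any sampling fraction. For these parameters, unbiasedness is asymptotically free. Theorem~\ref{thm:corner}, our main result, treats the larger of two such functions as $n$ and $N/n$ grow. Apart from degenerate cases, unbiasedness now multiplies the risk by a factor of order $L\log L$, and we find the sharp constant. Theorem~\ref{thm:general} gives bounds for every bounded parameter. It also shows that the worst case for Lipschitz functions is of order $L^2/n$ when $L$ is large. All of our lower bounds hold for arbitrary nonsequential designs and allow nonlinear estimators.

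\section{Setup and notation}

Fix $d\ge1$ and let $\B$ be the closed unit ball of $\R^d$. We are given nonempty compact sets $K_1,\dots,K_N\subseteq\B$, and we set
\[
\Theta=\prod_{i=1}^NK_i,\qquad \bar y=\frac1N\sum_{i=1}^Ny_i .
\]
After rescaling, this includes interval bounds $K_i=[a_i,b_i]$. A parameter is a bounded measurable function $\theta\colon\Theta\to\R$.

A design is a distribution $p$ on subsets of $\{1,\dots,N\}$ that does not depend on $y$. We write $S$ for the sample, $I_i=\one(i\in S)$, and $\pi_i=\bbP_p(i\in S)$. An estimator $\delta$ assigns a measurable function $\delta_s(y_s)$ of $y_s=(y_i)_{i\in s}$ to each subset $s$. The strategy $(p,\delta)$ has \emph{budget} $n$ if $\E_p[|S|]\le n$, and it is unbiased if $\E_p[\delta_S(y_S)]=\theta(y)$ throughout $\Theta$. Its risk is
\[
R(\delta,p;y)=\E_p\big[(\delta_S(y_S)-\theta(y))^2\big].
\]
Let $M_n(\theta)$ be the infimum of $\sup_{y\in\Theta}R(\delta,p;y)$ over all strategies with budget $n$, and let $U_n(\theta)$ be the infimum over the unbiased ones. When $\theta(y)=G(\bar y)$, we write $M_n(G)$ and $U_n(G)$. In our results, $1\le n\le N$ and $L=\log(N/n)$.

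Our constructions use auxiliary randomness and may draw a unit more than once. Taking $S$ to be the set of units drawn, and averaging the estimate over the auxiliary randomness given $S$, produces a strategy with the same mean and no larger risk. It therefore suffices to bound the expected number of draws.

A \emph{product prior} is a probability measure $\mu=\mu_1\otimes\dots\otimes\mu_N$ on $\Theta$. For $Y\sim\mu$ and $f\in C^2(\R^d)$, put
\[
x_\mu=\E_\mu[\bar Y],\qquad
\sigma_i^2(f,\mu)=\Var_\mu\big(\nabla f(x_\mu)\cdot Y_i\big),\qquad
D_\pi(f,\mu)=\frac1{N^2}\sum_{i=1}^N\sigma_i^2(f,\mu)\frac{1-\pi_i}{\pi_i}.
\]
Thus $D_\pi(f,\mu)$ is the Godambe--Joshi bound for the linearization of $f$ at $x_\mu$. With $\Pi_n=\{\pi\in(0,1]^N:\sum_i\pi_i\le n\}$, define
\[
V_n(f)=\inf_{\pi\in\Pi_n}\ \sup_{\mu}D_\pi(f,\mu),\qquad
V_n^0(f)=\inf_{\pi\in\Pi_n}\ \sup_{\mu:\,f(x_\mu)=0}D_\pi(f,\mu).
\]
The suprema run over product priors, and an empty supremum is zero. The choice $\pi_i=n/N$ shows that both quantities are $O(1/n)$.

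In asymptotic statements, $d$ and the functions are fixed. All error terms are uniform in the sets $K_i$.

\section{Main results}

We begin with smooth parameters. These include variances. They also include ratios, correlations and regression coefficients when the known bounds keep the denominators uniformly away from zero. Proofs are given in Section~\ref{s:proofs}.

\begin{theorem}\label{thm:smooth}
Let $g\in C^2(\R^d)$. As $n\to\infty$, uniformly in $N\ge n$,
\[
U_n(g)=V_n(g)+o(1/n)\qquad\text{and}\qquad M_n(g)=V_n(g)+o(1/n).
\]
\end{theorem}

When $d=1$, $K_i=[a_i,b_i]$ and $g(x)=x$, the quantity $N^2V_n(g)$ is the minimax value of \citet[Theorem 3]{AronowLopatto2026}.

Our main theorem concerns parameters with a corner. It covers the larger of two smooth functions, since $\max(g_1,g_2)=g+|f|$ for $g=(g_1+g_2)/2$ and $f=(g_1-g_2)/2$.

\begin{theorem}\label{thm:corner}
Let $f,g\in C^2(\R^d)$. As $n\to\infty$ and $N/n\to\infty$,
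\[
U_n\big(g+|f|\big)=\big(2V_n^0(f)+o(1/n)\big)\,L\log L .
\]
\end{theorem}

No relation between the growth of $n$ and that of $N/n$ is required. Plugging in a sample mean gives $M_n(g+|f|)=O(1/n)$, so the factor $L\log L$ is due entirely to unbiasedness. The smooth part $g$ does not affect the leading term.

The third theorem drops all smoothness assumptions. For any parameter $\theta$, let
\[
M_n^*(\theta)=\sup_{m\ge n}\frac mn\,M_m(\theta).
\]

\begin{theorem}\label{thm:general}
There are absolute constants $c,C,L_0>0$ such that the following hold for $2\le n\le N$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every parameter $\theta$ satisfies
\[
\tfrac12M_n^*(\theta)\le U_n(\theta)\le C(1+L)^2M^*_{n/2}(\theta).
\]
\item Every $1$-Lipschitz function $G\colon\B\to\R$ satisfies $U_n(G)\le C(1+L)^2/n$.
\item Let $d=1$ and $K_i=[-1,1]$ for all $i$. There is a $1$-Lipschitz function $G$, not depending on $n$ or $N$, such that $U_n(G)\ge cL^2/n$ whenever $L\ge L_0$.
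\end{enumerate}
\end{theorem}

Parts (i) and (ii) follow from standard multilevel arguments, and their squared logarithm is the one that arises in the borderline case of \citet{Giles2008}. The new content is part (iii), which shows that no unbiased strategy can remove it.

Two further propositions accompany Theorem~\ref{thm:corner}. The first evaluates its constant for a scalar mean with arbitrary bounds.

\begin{proposition}\label{p:explicit}
Let $d=1$, $a_i=\min K_i$ and $b_i=\max K_i$, with averages $\bar a$ and $\bar b$. Fix $x_0\in\R$ and let $f(x)=x-x_0$. As $N/n\to\infty$,
\[
nV_n^0(f)=\max\big\{(\bar b-x_0)(x_0-\bar a),\,0\big\}+o(1).
\]
\end{proposition}

For example, let every $K_i$ be $\{-1,1\}$, or let every $K_i$ be $[-1,1]$. As $n$ and $N/n$ grow, the minimax unbiased risk for the margin $|\bar y|$ is
\[
(2+o(1))\,\frac{\log(N/n)\,\log\log(N/n)}{n}.
\]

The second proposition shows that ties among more than two functions do not raise the order of the risk.

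\begin{proposition}\label{p:several}
Fix $g_1,\dots,g_m\in C^2(\R^d)$. As $n\to\infty$ and $N/n\to\infty$,
\[
U_n\big(\max(g_1,\dots,g_m)\big)=O(L\log L/n).
\]
\end{proposition}

\section{Discussion}

For a smooth function of means, the minimax unbiased risk is $O(1/n)$ however large the population is. Theorem~\ref{thm:corner} shows that a single corner can destroy this property, although the dependence on $N$ is only logarithmic. For fixed large $n$, the risk for $|\bar y|$ diverges as $N\to\infty$. This agrees with the impossibility results for infinite populations and gives the rate at which they take effect.

The following informal calculation for $|\bar y|$ explains the form of the answer. An unbiased strategy must handle on the order of $L$ scales of $|\bar y|$ between $N^{-1/2}$ and $n^{-1/2}$. It should respond to a value $x$ only when the sample rules out $\bar y=0$ with error probability about $1/L$. Otherwise, false alarms from the different scales accumulate at $\bar y=0$. This takes about $2\log L/x^2$ observations. To keep the variance below $R$, a sample this large must be drawn with probability about $x^2/R$. Thus $\bbP(|S|\ge k)\approx2\log L/(kR)$, and summing over $n\le k\le N$ gives $R\approx2L\log L/n$.

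A corner also changes how effort should be allocated among units. For a smooth parameter, the allocation must guard against every population, as in $V_n$. With a corner, only populations near a tie matter to first order, as in $V_n^0$. In the setting of Proposition~\ref{p:explicit}, sampling rates nearly proportional to $b_i-a_i$ are asymptotically optimal, just as for the total.

Theorems~\ref{thm:smooth} and~\ref{thm:corner} are asymptotic, and we give no rate for their error terms. Our strategies occasionally take very large samples, so they do not suit a hard cap on the sample size. We do not treat designs that choose units in response to observed outcomes, and we have not determined the sharp constant in Proposition~\ref{p:several} for $m\ge3$.

\section{Proofs}\label{s:proofs}

Throughout, $C$ denotes a constant depending only on $d$ and the fixed functions. The number $\eps>0$ is small, and $C_\eps$, $c_\eps$ and $O_\eps$ may also depend on it. Limits are taken with $\eps$ fixed, and then $\eps\to0$.

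We will repeatedly perturb a product prior $\mu$. Given $f\in C^2(\R^d)$ and weights $c_i\in[0,\kappa]$, write $\sigma_i^2=\sigma_i^2(f,\mu)$ and define
\[
\phi_i(y_i)=\nabla f(x_\mu)\cdot(y_i-\E_\mu Y_i),\qquad
d\mu_i^t=(1+tc_i\phi_i)\,d\mu_i,\qquad
v=\frac1N\sum_{i=1}^Nc_i\sigma_i^2 .
\]
The \emph{tilt} $\mu^t=\bigotimes_i\mu_i^t$ is a product prior when $\kappa|t|$ is small. We have $x_{\mu^t}=x_\mu+tz$, where $z=N^{-1}\sum_ic_i\E_\mu[\phi_iY_i]$ satisfies $|z|\le C\kappa$ and $\nabla f(x_\mu)\cdot z=v$. Hence
\begin{equation}\label{e:tilt}
f(x_{\mu^t})=f(x_\mu)+tv+O(\kappa^2t^2),\qquad
\sigma_i^2(f,\mu^t)=\sigma_i^2+O(\kappa|t|).
\end{equation}
We also note that $\E_\mu|\bar Y-x_\mu|^2\le1/N$ for every product prior.

The upper bounds rest on two lemmas. The first turns the quantities $V_n$ and $V_n^0$ into sampling plans.

\begin{lemma}\label{l:strata}
Let $f\in C^2(\R^d)$. There is an integer $\beta_0=\beta_0(\eps)$ with the following property. If $\beta_0\le\beta\le n\le N$, then some sample of at most $(1-\eps/2)\beta$ units yields an unbiased estimator $\xi\in\B$ of $\bar y$ such that, for all $y\in\Theta$, we have $\E|\xi-\bar y|^4\le C_\eps\beta^{-2}$ and
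\begin{equation}\label{e:strata}
\beta\Var\big(\nabla f(\bar y)\cdot\xi\big)\le nV_n(f)+C\eps+C\,\frac{n-\beta}{N}.
\end{equation}
The same statement holds with $V_n^0(f)$ in place of $V_n(f)$ if \eqref{e:strata} is required only when $|f(\bar y)|\le\eps^5$.
\end{lemma}

\begin{proof}
Let $V$ be $V_n(f)$ or $V_n^0(f)$, and let $\mathcal P$ be the class of priors in its definition. Choose $\pi\in\Pi_n$ with $nD_\pi(f,\mu)\le nV+\eps$ for all $\mu\in\mathcal P$. Let $w_i$ be
\[
\min\big\{(1-2\eps)N\pi_i/n+\eps,\ 1/\eps\big\},
\]
rounded down to a multiple of $\eps^3$. Then $\eps/2\le w_i\le N/n$, the average of the $w_i$ is at most $1-\eps$, and $1/w_i\le(1+4\eps)n/(N\pi_i)+3\eps$. Since $nV\le C$, it follows that
\begin{equation}\label{e:F}
F(\mu):=\frac1N\sum_{i=1}^N\sigma_i^2(f,\mu)\Big(\frac1{w_i}-\frac nN\Big)\le nV+C\eps\qquad\text{for }\mu\in\mathcal P.
\end{equation}

Partition $\R^d$ into cubes of diameter $\eps^5$. Place two units in the same stratum if they have the same $w_i$ and their sets $K_i$ meet the same cubes. There are at most $C_\eps$ strata. Let stratum $h$ have size $N_h$, share $\alpha_h=N_h/N$ and common value $w_h$. Independently in each stratum, take a simple random sample without replacement of size $n_h=\lceil\beta\alpha_hw_h\rceil\le N_h$. The total size is at most $(1-\eps)\beta+C_\eps\le(1-\eps/2)\beta$ if $\beta_0$ is large.

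Let $\xi$ be the average of the stratum sample means with weights $\alpha_h$. Convex functions of a sample mean have no larger expectation without replacement than with it \citep[Theorem 4]{Hoeffding1963}. Applying this to each coordinate gives
\[
(\E|\xi-\bar y|^4)^{1/4}\le C\sum_h\alpha_hn_h^{-1/2}\le C_\eps\beta^{-1/2}.
\]
Let $v_h$ be the variance of $\nabla f(\bar y)\cdot y_j$ for $j$ uniform in stratum $h$. The sample mean of these values has variance at most $v_h(1/n_h-1/N_h)(1+2/N_h)$. Therefore
\begin{equation}\label{e:stratvar}
\beta\Var\big(\nabla f(\bar y)\cdot\xi\big)\le\sum_h\alpha_hv_h\Big(\frac1{w_h}-\frac nN\Big)+C\,\frac{n-\beta}N+\frac{C_\eps}N,
\end{equation}
and the last term is at most $\eps$ if $\beta_0$ is large.

We now associate a product prior with $y$. For $i$ in stratum $h$, pick $j$ uniformly from that stratum and move $y_j$ to a point of $K_i$ in the same cube. Let $\mu_i$ be the law of the result. Then $|x_\mu-\bar y|\le\eps^5$ and $|\sigma_i^2(f,\mu)-v_h|\le C\eps^5$, so the sum in \eqref{e:stratvar} is at most $F(\mu)+C\eps^4$. When $V=V_n(f)$, the conclusion follows from \eqref{e:F}.

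Suppose instead that $V=V_n^0(f)$ and $|f(\bar y)|\le\eps^5$, so that $|f(x_\mu)|\le C_1\eps^5$ for a constant $C_1$. If $F(\mu)\le\eps$, we are done. Otherwise, tilt $\mu$ with all $c_i=1$. Then $v\ge\eps^2/2$, and \eqref{e:tilt} shows that $f(x_{\mu^t})$ has opposite signs at $t=\pm4C_1\eps^3$ for small $\eps$. Hence $\mu^t\in\mathcal P$ for some $|t|\le4C_1\eps^3$. By \eqref{e:tilt} and \eqref{e:F}, $F(\mu)\le F(\mu^t)+C\eps^2\le nV+C\eps$.
\end{proof}

Given an unbiased estimator $\xi\in\B$ of $\bar y$, write $X_k$ for the average of $k$ independent copies. Hoeffding's inequality, applied to each coordinate, gives
\begin{equation}\label{e:hoeffding}
\bbP(|X_k-\bar y|\ge z)\le2d\,e^{-kz^2/(2d)},\qquad \E|X_k-\bar y|^r\le C_rk^{-r/2}\quad(r>0).
\end{equation}
The second lemma is a form of the construction of \citet{BlanchetGlynn2015}.

\begin{lemma}\label{l:debias}
Suppose that $\xi$ uses at most $\beta$ draws. Let $u\in C^2(\R^d)$, $k\ge1$ and $0<\eta\le1$. For $l\ge1$, let $X',X''$ be independent copies of $X_{2^{l-1}k}$, and put
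\[
\Delta_l=u\Big(\frac{X'+X''}2\Big)-\frac{u(X')+u(X'')}2 .
\]
Then $|\Delta_l|\le\sup_\B\|\nabla^2u\|\,|X'-X''|^2$. Moreover, there is an estimator $W$ that uses at most $3\eta\beta k$ draws in expectation and satisfies
\[
\E[W]=u(\bar y)-\E[u(X_k)],\qquad \Var(W)\le\eta^{-1}\sum_{l\ge1}2^{3l/2}\,\E[\Delta_l^2].
\]
\end{lemma}

\begin{proof}
The first claim is Taylor's theorem. Independently for each $l$, compute $\Delta_l$ with probability $q_l=\eta2^{-3l/2}$. Let $W$ be the sum of $\Delta_l/q_l$ over the selected $l$. The expected number of draws is at most $\sum_lq_l2^lk\beta\le3\eta\beta k$. By \eqref{e:hoeffding}, $\sum_l\E|\Delta_l|<\infty$, so $\E[W]=\sum_l\E[\Delta_l]$. This series telescopes to $u(\bar y)-\E[u(X_k)]$. The variance bound follows from independence.
\end{proof}

We can now prove the theorem on smooth parameters. Its lower bound adapts the van Trees inequality \citep{GillLevit1995}.

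\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Since $M_n\le U_n$, it suffices to bound $U_n$ from above and $M_n$ from below.

Take $\xi$ from Lemma~\ref{l:strata} with $f=g$ and $\beta=n$. Independently, take $W$ from Lemma~\ref{l:debias} with $u=g$, $k=1$ and $\eta=\eps/6$. Then $g(\xi)+W$ is unbiased and has budget $n$. Taylor's theorem and Lemma~\ref{l:strata} give
\[
n\Var(g(\xi))\le nV_n(g)+C\eps+O_\eps(n^{-1/2}).
\]
Also $\E|X_m-\bar y|^4\le3m^{-2}\E|\xi-\bar y|^4\le C_\eps(mn)^{-2}$. Hence $\E[\Delta_l^2]\le C_\eps4^{-l}n^{-2}$ and $\Var(W)=O_\eps(n^{-2})$. This proves the upper bound.

For the lower bound, take any strategy with budget $n$ and finite worst-case risk. Add each unit to the sample independently with probability $\eps n/N$, and ignore the added observations. We may thus assume that $\pi_i\ge\eps n/N$ and $\sum_i\pi_i\le(1+\eps)n$. Then $\pi/(1+\eps)\in\Pi_n$ and $D_{\pi/(1+\eps)}\le(1+\eps)D_\pi+C\eps/N$. So some product prior $\mu$ satisfies $nD_\pi(g,\mu)\ge nV_n(g)-C\eps$.

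Tilt $\mu$ using the function $g$ and the weights $c_i=(n/N)(1/\pi_i-1)\le1/\eps$. For these weights, $v=nD_\pi(g,\mu)$. Draw $t$ from the density $\omega(t)\propto(1-\sqrt n\,t^2)^2$ on $|t|\le n^{-1/4}$, and then draw $Y\sim\mu^t$, independently of $S$. Put $e_i=\phi_i/(1+tc_i\phi_i)$. Given $t$, the $e_i$ are independent, with mean zero and variance $\sigma_i^2+O_\eps(n^{-1/4})$. Define
\[
H=\frac{\omega'(t)}{n\,\omega(t)}+\frac1N\sum_{i=1}^N\Big(\frac{I_i}{\pi_i}-1\Big)e_i
=\frac1n\Big(\frac{\omega'(t)}{\omega(t)}+\sum_{i\in S}c_ie_i\Big)-\frac1N\sum_{i\notin S}e_i .
\]
The last expression in parentheses is the $t$-derivative of the logarithm of $\omega(t)\prod_{i\in S}(1+tc_i\phi_i)$. This product is the joint density of $(t,Y_S)$ given $S$, and it vanishes at $t=\pm n^{-1/4}$. The expression therefore has mean zero given $(S,Y_S)$. The sum over $i\notin S$ has mean zero given $(S,Y_S,t)$. Hence $\E[\delta_S(Y_S)H]=0$.

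Next we use the first formula for $H$. Since $\E[I_i/\pi_i-1]=0$ and, by \eqref{e:tilt}, $\E_{\mu^t}[g(\bar Y)]=g(x_\mu)+tv+O_\eps(n^{-1/2})$, we have
\[
\E[g(\bar Y)H]=\frac1n\int\omega'(t)\,\E_{\mu^t}[g(\bar Y)]\,dt=-\frac{v+o(1)}n .
\]
Here we used $\int\omega'=0$, $\int t\omega'=-1$ and $\int|\omega'|=O(n^{1/4})$. The terms in the first formula for $H$ are orthogonal, and $\int(\omega')^2/\omega=O(\sqrt n)$. So $\E[H^2]=(v+o(1))/n$. Consequently
\[
\E\big[(\delta_S(Y_S)-g(\bar Y))^2\big]\ge2\,\E\big[(\delta_S(Y_S)-g(\bar Y))H\big]-\E[H^2]=\frac{v+o(1)}n .
\]
The worst-case risk is at least this average, and $v\ge nV_n(g)-C\eps$.
\end{proof}

We prove the main theorem in two parts. The lower bound starts from a Cauchy--Schwarz inequality of the kind used by \citet{Barankin1949}, applied to a prior spread evenly over scales. Mixtures over scales also produce iterated logarithms in adaptive testing \citep{Spokoiny1996}. The essential point here is that one prior yields a sharp estimate for samples of every size and composition.

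\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:corner}]
Write $\theta(y)=g(\bar y)+|f(\bar y)|$. Take an unbiased strategy with budget $n$ and worst-case risk $R^*<\infty$. We may assume that $nV_n^0(f)\ge2\eps$, since otherwise the bound obtained below is trivial.

\emph{Step 1: the prior.} The vector with entries $\pi_i'=\min(1,\pi_i+\eps n/N)/(1+\eps)$ lies in $\Pi_n$. So there is a product prior $\mu$ with $f(x_\mu)=0$ and $nD_{\pi'}(f,\mu)\ge nV_n^0(f)-\eps$. Tilt it with weights $c_i=n/(N\pi_i')\le2/\eps$. Then
\[
v\ge nD_{\pi'}(f,\mu)\ge nV_n^0(f)-\eps\ge\eps .
\]
For a sample $s$, put $J_s=\sum_{i\in s}c_i^2\sigma_i^2$. Since $\pi_i\le(1+\eps)\pi_i'$,
\begin{equation}\label{e:info}
\sum_sp(s)J_s=\sum_{i=1}^N\pi_ic_i^2\sigma_i^2\le(1+\eps)nv .
\end{equation}
Let $P_t=(\mu^t+\mu^{-t})/2$, and let $\lambda$ be the probability measure $2\,dt/(Lt)$ on $[N^{-1/2},n^{-1/2}]$. Define a prior $\nu$ and a signed measure $\zeta$ of total mass zero by
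\[
\nu=\eps\mu+(1-\eps)\int P_t\,\lambda(dt),\qquad
\zeta=\int\frac{P_t-\mu}{t}\,\lambda(dt).
\]
The function $g+|f|$ is Lipschitz on $\B$, so $\E_{\mu^t}[\theta]=g(x_{\mu^t})+|f(x_{\mu^t})|+O(N^{-1/2})$. The linear term of $g$ cancels when we average over $\pm t$. Thus \eqref{e:tilt} gives $\E_{P_t}[\theta]-\E_\mu[\theta]=vt+O_\eps(t^2+N^{-1/2})$ for $t>0$, and
\begin{equation}\label{e:signal}
\int\theta\,d\zeta=v+O_\eps(1/L).
\end{equation}

\emph{Step 2: use of unbiasedness.} Fix $s$. Relative to $\mu$, the density of $Y_s$ under $P_t$ is
\[
\ell_t=\frac12\prod_{i\in s}(1+tc_i\phi_i)+\frac12\prod_{i\in s}(1-tc_i\phi_i).
\]
The corresponding densities for $\nu$ and $\zeta$ are
\[
\nu_s=\eps+(1-\eps)\int\ell_t\,\lambda(dt),\qquad \zeta_s=\int\frac{\ell_t-1}t\,\lambda(dt).
\]
For a function $h$ of $Y_s$, write $\|h\|_s^2=\E_\mu[h^2/\nu_s]$. Let $\theta_0=g(x_\mu)$. By unbiasedness,
\begin{gather*}
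\int\theta\,d\zeta=\sum_sp(s)\,\E_\mu[(\delta_s-\theta_0)\zeta_s],\\
\sum_sp(s)\,\E_\mu[(\delta_s-\theta_0)^2\nu_s]=\E_\nu\big[R(\delta,p;Y)+(\theta(Y)-\theta_0)^2\big]\le R^*+C_\eps/n .
\end{gather*}
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{e:barankin}
\Big(\int\theta\,d\zeta\Big)^2\le\Big(R^*+\frac{C_\eps}n\Big)\sum_sp(s)\|\zeta_s\|_s^2 .
\end{equation}

\emph{Step 3: the estimate for a single sample.} We claim that, uniformly in $s$,
\begin{equation}\label{e:key}
\|\zeta_s\|_s^2\le\frac{(1+o(1))\,J_s}{2(1-\eps)^2L\log L}.
\end{equation}
Write $J=J_s$. If $J=0$, then $\zeta_s=0$ almost surely. Otherwise, set
\[
\tau_0=J^{-1/2},\qquad \tau_1=\big(2(1-\eps)\log L/J\big)^{1/2},
\]
so that $\tau_0<\tau_1$ for large $L$. Decompose $\zeta_s=h_1+h_2+h_3-h_4$, where
\[
h_1=\int_{t\ge\tau_1}\frac{\ell_t}t\,d\lambda,\quad
h_2=\int_{\tau_0<t<\tau_1}\frac{\ell_t}t\,d\lambda,\quad
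h_3=\int_{t\le\tau_0}\frac{\ell_t-1}t\,d\lambda,\quad
h_4=\int_{t>\tau_0}\frac{d\lambda}t .
\]

The main term is $h_1$. By the Cauchy--Schwarz inequality, $h_1^2\le(\int\ell_t\,d\lambda)(\int_{t\ge\tau_1}t^{-2}\ell_t\,d\lambda)$. Since $\E_\mu[\ell_t]=1$,
\[
\|h_1\|_s^2\le\frac1{1-\eps}\int_{t\ge\tau_1}\frac{d\lambda}{t^2}\le\frac1{(1-\eps)L\tau_1^2}=\frac J{2(1-\eps)^2L\log L}.
\]

For $h_2$, put $Q=\int_{\tau_0<t<\tau_1}\ell_t\,d\lambda$. Then $h_2\le\sqrt J\,Q$ and $\nu_s\ge\eps(1+Q)$. Using $Q^2/(1+Q)\le Q^{1+\eps}$ and then Jensen's inequality, we find
\[
\|h_2\|_s^2\le\frac J\eps\,\E_\mu[Q^{1+\eps}]\le\frac J\eps\,\lambda\big((\tau_0,\tau_1)\big)^{1+\eps}\sup_{0<t\le\min(\tau_1,n^{-1/2})}\E_\mu[\ell_t^{1+\eps}].
\]
We have $\lambda((\tau_0,\tau_1))\le\log(2\log L)/L=L^{-1+o(1)}$. Also $|tc_i\phi_i|\le C_\eps n^{-1/2}=o(1)$, so Taylor's theorem gives
\[
\E_\mu[(1\pm tc_i\phi_i)^{1+\eps}]\le1+(1+o(1))\,\frac{\eps(1+\eps)}2\,t^2c_i^2\sigma_i^2 .
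\]
By convexity and independence, the supremum above is at most
\[
\exp\Big((1+o(1))\frac{\eps(1+\eps)}2\,\tau_1^2J\Big)=L^{\eps-\eps^3+o(1)}.
\]
Hence $\|h_2\|_s^2\le JL^{-1-\eps^3+o(1)}$.

For $h_3$, note that when $t^2J\le1$,
\[
\E_\mu[(\ell_t-1)^2]=\frac12\prod_{i\in s}(1+t^2c_i^2\sigma_i^2)+\frac12\prod_{i\in s}(1-t^2c_i^2\sigma_i^2)-1\le\cosh(t^2J)-1\le t^4J^2 .
\]
Since $\nu_s\ge\eps$, Minkowski's inequality gives $\|h_3\|_s\le\eps^{-1/2}\int_{t\le\tau_0}tJ\,d\lambda\le2\eps^{-1/2}\sqrt J/L$. Finally, $h_4$ is a constant in $[0,2\sqrt J/L]$, so $\|h_4\|_s$ obeys the same bound. The squared norms of $h_2$, $h_3$ and $h_4$ are thus all $o(J/(L\log L))$, which proves \eqref{e:key}.

Combining \eqref{e:info}--\eqref{e:key} and using $v\ge\eps$, we obtain
\[
nR^*+C_\eps\ge(1-o(1))\,\frac{2(1-\eps)^2}{1+\eps}\,v\,L\log L .
\]
Therefore $nR^*\ge(2nV_n^0(f)-C\eps-o(1))L\log L$.
\end{proof}

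\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:corner}]
Apply the second form of Lemma~\ref{l:strata} with $\beta=\beta_0(\eps)$. For large $n$ and $N/n$, it gives an unbiased estimator $\xi\in\B$ of $\bar y$, using at most $\beta$ draws, such that
\[
\Var\big(\nabla f(\bar y)\cdot\xi\big)\le\gamma:=\frac{nV_n^0(f)+C\eps}{\beta}\qquad\text{whenever }|f(\bar y)|\le\eps^5 .
\]
Note that $c_\eps\le\gamma\le C$.

\emph{Step 1: decomposition by scale.} Let $\rho=1+\eps$ and $j_*=\lceil L/(2\log\rho)\rceil$. For $0\le j\le j_*$, set
\[
t_j=n^{-1/2}\rho^{-j},\qquad \Lambda=\frac{2\gamma\log L}{(1-3\eps)^2},\qquad k_j=\lceil\Lambda/t_j^2\rceil .
\]
Choose a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[\rho,\infty)$. Define $\psi_j=|f|\,\chi(|f|/t_j)$, and $u_j=\psi_j-\psi_{j-1}$ for $j\ge1$. Then $u_j\ge0$, $\sum_ju_j\le|f|$, and $u_j(x)=0$ unless $t_j<|f(x)|<\rho^2t_j$. On $\B$,
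\begin{equation}\label{e:pieces}
|u_j|\le Ct_j,\qquad|\nabla u_j|\le C_\eps,\qquad\|\nabla^2u_j\|\le C_\eps/t_j .
\end{equation}
We estimate the three parts of
\[
g+|f|=(g+\psi_0)+\sum_{j=1}^{j_*}u_j+(|f|-\psi_{j_*})
\]
independently.

The function $g+\psi_0$ has gradient $O_\eps(1)$ and Hessian $O_\eps(\sqrt n)$. Evaluate it at $X_k$ with $k=\lfloor\eps n/(4\beta)\rfloor$, and add an independent correction from Lemma~\ref{l:debias} with $\eta=1$. The result is unbiased, uses at most $\eps n$ draws in expectation, and has variance $O_\eps(1/k+n/k^2)=O_\eps(1/n)$.

The function $|f|-\psi_{j_*}$ is bounded by $\rho N^{-1/2}$. With probability $\eps n/N$, take a census and report its value at $\bar y$ divided by this probability. Otherwise, report zero. This too is unbiased, uses $\eps n$ draws in expectation, and has variance $O_\eps(1/n)$.

\emph{Step 2: most scales are rarely active.} Fix $y$ and a large constant $A=A(\eps)$. Call $j$ \emph{near} if $\eps t_j<|f(\bar y)|<At_j$, and \emph{far} otherwise. At most $C_\eps$ indices are near. We claim that
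\begin{equation}\label{e:far}
\bbP\big(u_j(X_k)\ne0\big)\le CL^{-1-\eps}\qquad\text{for all far $j$ and all $k\ge k_j$}.
\end{equation}
If $|f(\bar y)|\ge At_j$, the event requires $|X_k-\bar y|\ge(A-\rho^2)t_j/C$. Since $kt_j^2\ge\Lambda\ge c_\eps\log L$, the claim follows from \eqref{e:hoeffding} when $A$ is large.

If $|f(\bar y)|\le\eps t_j$, Taylor's theorem shows that the event requires
\[
|\nabla f(\bar y)\cdot(X_k-\bar y)|\ge(1-2\eps)t_j\qquad\text{or}\qquad C|X_k-\bar y|^2\ge\eps t_j .
\]
For large $n$ we have $|f(\bar y)|\le\eps^5$, so Bernstein's inequality bounds the probability of the first alternative by
\[
2\exp\Big(-\frac{(1-2\eps)^2\Lambda}{2\gamma+Cn^{-1/2}}\Big)\le2L^{-1-\eps}.
\]
By \eqref{e:hoeffding}, the second has probability at most $2d\exp(-c_\eps\sqrt n\log L)$. This proves \eqref{e:far}.

\emph{Step 3: one nested sample for all scales.} Put
\[
a=\frac{(1-3\eps)n}{\beta(L+2)},\qquad q_j=\frac a{k_j}.
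\]
For large $L$ we have $1\ge q_1\ge\dots\ge q_{j_*}$. Let $B_1\ge\dots\ge B_{j_*}$ be indicators with $\bbP(B_j=1)=q_j$. In this step, the $X_k$ are the running means of a single sequence of copies of $\xi$, independent of the indicators. Define
\[
Z=\sum_{j=1}^{j_*}\frac{B_j}{q_j}\,u_j(X_{k_j}).
\]
The expected number of copies needed to compute $Z$ is
\[
q_1k_1+\sum_{j=2}^{j_*}q_j(k_j-k_{j-1})\le a\big(1+\log(k_{j_*}/k_1)\big)\le a(L+2),
\]
because $k_{j_*}/k_1\le2\rho^{2(j_*-1)}\le2e^L$. So $Z$ uses at most $(1-3\eps)n$ draws in expectation.

Write $Z=Z_1+Z_2+Z_3$, where $Z_3$ is the sum over the far indices and
\[
Z_1=\sum_{j\text{ near}}\frac{B_j}{q_j}u_j(\bar y),\qquad
Z_2=\sum_{j\text{ near}}\frac{B_j}{q_j}\big(u_j(X_{k_j})-u_j(\bar y)\big).
\]
If $u_j(\bar y)>0$, then $0<|f(\bar y)|<\rho^2t_j$, and hence $k_j\le\rho^4(\Lambda+1)/f(\bar y)^2$. Since $\sum_ju_j\le|f|$, Minkowski's inequality gives
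\[
\|Z_1\|_2\le\sum_ju_j(\bar y)\sqrt{k_j/a}\le\rho^2\sqrt{(\Lambda+1)/a}.
\]
By \eqref{e:pieces}, $\|Z_2\|_2\le C_\eps\sum_{j\text{ near}}(q_jk_j)^{-1/2}\le C_\eps a^{-1/2}$. For $i\le j$ we have $\E[B_iB_j]/(q_iq_j)=k_i/a$. Thus \eqref{e:pieces}, \eqref{e:far} and the Cauchy--Schwarz inequality give
\[
\E[Z_3^2]\le CL^{-1-\eps}\sum_{i\le j}\frac{k_i}a\,t_it_j\le C_\eps L^{-\eps}\,\frac\Lambda a,
\]
where we used $\sum_{j\ge i}t_j\le C_\eps t_i$ and $j_*\le C_\eps L$. Altogether,
\begin{equation}\label{e:main}
\Var(Z)\le(1+o(1))\,\frac{\rho^4\Lambda}a\le\big(2nV_n^0(f)+C\eps+o(1)\big)\frac{L\log L}n .
\end{equation}

\emph{Step 4: removing the remaining bias.} Independently for each $j$, and independently of $Z$, take $W_j$ from Lemma~\ref{l:debias} with $u=u_j$, $k=k_j$ and $\eta=\eta_j:=\eps n/(3\beta j_*k_j)\le1$. Then $Z+\sum_jW_j$ is exactly unbiased for $\sum_ju_j(\bar y)$. Together, the $W_j$ use at most $\eps n$ draws in expectation.

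The difference $\Delta_l$ vanishes unless $u_j$ is nonzero at one of three averages, each of at least $k_j$ copies of $\xi$. Let $z_j=1$ for near $j$ and $z_j=1/L$ for far $j$. H\"older's inequality with exponents $1+\eps$ and $(1+\eps)/\eps$, combined with \eqref{e:hoeffding}, \eqref{e:pieces} and \eqref{e:far}, gives
\[
\E[\Delta_l^2]\le\frac{C_\eps z_j}{t_j^2(2^lk_j)^2},\qquad\text{so}\qquad
\Var(W_j)\le\frac{C_\eps z_j}{\eta_jt_j^2k_j^2}\le\frac{C_\eps z_jL}{n\Lambda}.
\]
Since $\sum_jz_j\le C_\eps$, these variances sum to $O_\eps(L/n)$.

The sum of all the estimators constructed above is unbiased for $g(\bar y)+|f(\bar y)|$ and has budget $n$. Uniformly in $y$, its variance exceeds the right side of \eqref{e:main} by at most $O_\eps(L/n)$. This completes the proof.
\end{proof}

We next prove the bounds for general parameters.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) For $m\ge n$, average $\lfloor m/n\rfloor\ge m/(2n)$ independent copies of an unbiased strategy with budget $n$. This shows that $M_m\le2nU_n/m$, which is the lower bound.

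For the upper bound, take any $w>(n/2)M^*_{n/2}(\theta)$. Let $m_j=2^{j-1}n$, and let $j_*$ be the least $j$ with $m_j\ge N$, so that $1\le j_*\le2+L/\log2$. For $0\le j<j_*$, choose an estimator $Z_j$ with budget $m_j$ and worst-case risk at most $w/m_j$. Let $Z_{j_*}=\theta(y)$ be obtained from a census. Let $Z_j'$ be a copy of $Z_j$, and let $B_j$ be an indicator with mean $q_j=n/(4j_*m_j)$, with all these variables independent. Then
\[
Z_0+\sum_{j=1}^{j_*}\frac{B_j}{q_j}(Z_j-Z'_{j-1})
\]
is unbiased and has budget $n/2+\sum_j2q_jm_j=n$. Since $\E[(Z_j-Z'_{j-1})^2]\le6w/m_j$, its variance is at most $(2+24j_*^2)w/n$.

(ii) Evaluating $G$ at the mean of $\lfloor m\rfloor$ uniform draws gives $M_m(G)\le2/m$ for $m\ge1$. Now apply (i).

(iii) For a sequence of signs $e=(e_j)_{j\ge1}$, define
\[
x(e)=\sum_{j\ge1}e_j4^{-j}\in[-\tfrac13,\tfrac13],\qquad G(x(e))=\frac12\sum_{j\ge1}(-1)^je_j4^{-j}.
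\]
If $e$ and $e'$ first differ at $j$, then $|x(e)-x(e')|\ge\frac43\,4^{-j}\ge|G(x(e))-G(x(e'))|$. So $G$ is well defined and extends to a $1$-Lipschitz function on $[-1,1]$.

Let $\mathcal J=\{j:\sqrt n<4^j\le\sqrt N\}$, so that $|\mathcal J|\ge L/\log16-1$. Take the $e_j$ independent and uniform for $j\in\mathcal J$, and equal to $1$ otherwise. Given $x=x(e)$, let the $Y_i\in\{-1,1\}$ be independent with mean $x$. Put
\[
H=\sum_{j\in\mathcal J}(-1)^j4^je_j .
\]
Then $\E[H]=0$, $|H|\le2\sqrt N$ and $\E[G(x)H]=|\mathcal J|/2$. Since $\E[(\bar Y-x)^2]\le1/N$, the variable $\theta=G(\bar Y)$ satisfies
\begin{equation}\label{e:cantor}
\E[\theta H]\ge|\mathcal J|/2-2,\qquad\Var(\theta)\le C/n .
\end{equation}

We claim that for every sample $s$ and every function $T$ of $Y_s$,
\begin{equation}\label{e:alternate}
|\E[TH]|\le C\sqrt{|s|}\,\|T\|_2 .
\end{equation}
This is clear if $s$ is empty, so let $k=|s|\ge1$. The terms of $H$ with $4^j\le\sqrt k$ contribute at most $2\sqrt k\,\|T\|_2$.

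Consider $j\in\mathcal J$ with $4^j>\sqrt k$. Flipping $e_j$ moves $x$ to $x+h$, where $h=-2e_j4^{-j}$. The likelihood ratio of $Y_s$ for this move is $\ell=\prod_{i\in s}(1+hz_i)$, where $z_i=(Y_i-x)/(1-x^2)$. Given $x$, the $z_i$ are independent, with mean zero and variance at most $9/8$. Let $\Sigma=\sum_{i\in s}z_i$. The terms in the expansion of $\ell$ are conditionally orthogonal, and $kh^2\le4$. Hence
\[
\E\big[(\ell-1-h\Sigma)^2\mid x\big]\le\sum_{r\ge2}\frac{(9kh^2/8)^r}{r!}\le Ck^2h^4 .
\]
Flipping $e_j$ preserves the prior, so $\E[e_jT\ell]=-\E[e_jT]$. Since $1/h=-4^je_j/2$, we obtain
\[
4^j\,\E[e_jT]=\E\big[T(\ell-1)/h\big]=\E[T\Sigma]+O\big(k4^{-j}\|T\|_2\big).
\]
The term $\E[T\Sigma]$ does not depend on $j$ and is $O(\sqrt k\,\|T\|_2)$. The indices under consideration are consecutive, so the signs $(-1)^j$ cancel all but at most one copy of this term. The errors sum to $O(\sqrt k\,\|T\|_2)$. This proves \eqref{e:alternate}.

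Now take an unbiased strategy with budget $n$ and worst-case risk $R^*$. By \eqref{e:alternate} and the Cauchy--Schwarz inequality,
\[
\E[\theta H]=\sum_sp(s)\,\E\big[(\delta_s(Y_s)-\E\theta)H\big]\le C\sqrt n\,\big(R^*+\Var(\theta)\big)^{1/2}.
\]
Together with \eqref{e:cantor}, this gives $R^*\ge cL^2/n$ when $L\ge L_0$.
\end{proof}

It remains to prove the two propositions.

\begin{proof}[Proof of Proposition~\ref{p:explicit}]
Let $m_i=(a_i+b_i)/2$ and $r_i=(b_i-a_i)/2$, with averages $\bar m$ and $\bar r$. If $\bar r=0$ or $x_0\notin[\bar a,\bar b]$, then $V_n^0(f)=0$, as claimed. Otherwise, put $\tau=(x_0-\bar m)/\bar r$, so that $(\bar b-x_0)(x_0-\bar a)=\bar r^2(1-\tau^2)$.

Let $\mu_i$ be supported on $\{a_i,b_i\}$ with mean $m_i+\tau r_i$. Then $x_\mu=x_0$ and $\sigma_i^2=r_i^2(1-\tau^2)$. For $\pi\in\Pi_n$, the Cauchy--Schwarz inequality gives $\sum_ir_i^2/\pi_i\ge N^2\bar r^2/n$. Hence $nV_n^0(f)\ge\bar r^2(1-\tau^2)-n/N$.

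Conversely, let $\pi_i=n(r_i+\eps)/(N(\bar r+\eps))$, which defines an element of $\Pi_n$ when $N/n$ is large. Under any product prior with $x_\mu=x_0$, the means have the form $m_i+\tau_ir_i$, with $|\tau_i|\le1$ and $N^{-1}\sum_ir_i\tau_i=\bar r\tau$. The variances are at most $r_i^2(1-\tau_i^2)$. By Jensen's inequality,
\[
nD_\pi(f,\mu)\le\frac{\bar r+\eps}N\sum_{i=1}^Nr_i(1-\tau_i^2)\le(\bar r+\eps)\,\bar r\,(1-\tau^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:several}]
We repeat the proof of the upper bound in Theorem~\ref{thm:corner} with different pieces $u_j$. Fix $\eps=1/10$, but take $\rho=2$ in the definitions of $j_*$, $t_j$ and $\chi$. Let $\xi$ be the outcome of one uniformly drawn unit, so that $\beta=1$. Let $\Lambda$ be a large constant multiple of $\log L$.

Define
\[
\Phi_t(z,z')=\frac{z+z'}2+\frac{|z-z'|}2\,\chi\Big(\frac{|z-z'|}t\Big).
\]
This smooth function is within $t$ of $\max(z,z')$. It equals the average of its arguments when $|z-z'|\le t$, and their maximum when $|z-z'|\ge2t$. Let $F^r=\max(g_1,\dots,g_r)$, and define recursively
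\[
F_j^1=g_1,\qquad F_j^{r+1}=\Phi_{10^rt_j}(F_j^r,g_{r+1}).
\]
By induction, $|F_j^r-F^r|\le10^rt_j/9$, and $F_j^r$ has gradient $O(1)$ and Hessian $O(1/t_j)$ on $\B$. So $u_j=F_j^m-F_{j-1}^m$ satisfies \eqref{e:pieces}. The two remaining parts, $F_0^m$ and $F^m-F_{j_*}^m$, are estimated as in Step 1.

Given $y$, put $d_r=F^r(\bar y)-g_{r+1}(\bar y)$. Call $j$ near if $\frac1210^rt_j<|d_r|<5\cdot10^rt_j$ for some $r<m$, and far otherwise. There are $O(1)$ near indices. Suppose that $j$ is far and $x\in\B$ satisfies $|x-\bar y|\le ct_j$ for a small constant $c$. For $i\in\{j-1,j\}$, the difference $F_i^r(x)-g_{r+1}(x)$ is then within $\frac1210^rt_j$ of $d_r$. At each stage, therefore, the recursions for $j-1$ and $j$ either both take the average or both select the same argument. By induction on $r$, $u_j(x)=0$. Now \eqref{e:hoeffding} gives \eqref{e:far}, provided that $\Lambda/\log L$ is large enough.

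In Step 3, the sum over the near indices has $L^2$ norm at most $\sum_{j\text{ near}}Ct_j\sqrt{k_j/a}=O(\sqrt{\Lambda/a})$. The bound on $Z_3$ and all of Step 4 use only \eqref{e:pieces}, \eqref{e:far} and the bound on the number of near indices. The resulting strategy is unbiased, has budget $n$, and has variance $O(\Lambda/a)=O(L\log L/n)$.
\end{proof}

\end{document}
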